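# The Least Tracking Error of a Symmetric Fixed-Pitch Quadrotor on Slow Trajectories after Rotor Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a quadrotor can follow a slow position reference when one rotor has failed and the other three cannot reverse their thrust. The vehicle is a nonlinear rigid body with axisymmetric inertia and quadratic rotational drag. Its rotor speeds and their first three derivatives are bounded; without rotor inertia, one derivative suffices. The reference avoids free fall and needs less thrust than two rotors can supply. To leading order in the slowness of the reference, and from every initial state, the least long-run root-mean-square (RMS) position error is a constant times the RMS of (transverse jerk)/(spin rate)³. The least velocity and acceleration errors obey the same law with exponents 2 and 1. The constants are positive and do not depend on the actuator limits. When the nutation frequency lies between zero and twice the spin rate, the position constant is given explicitly. It is then approached by firing the rotor opposite the failed one in a single pulse per revolution.

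## I. Introduction

A quadrotor that has lost a rotor can stay airborne by giving up its heading and spinning about its thrust axis. Simha, Vadgama and Raha [1] designed a geometric tracking law for this situation, with the net thrust and two horizontal torques as inputs. On a variable pitch vehicle both torques can take either sign. On a conventional vehicle one of them cannot. Their simulations of the conventional vehicle show a persistent error in the thrust direction, and they report that a faster spin reduces it.

We ask whether such an error is forced by the vehicle, and exactly how much a faster spin helps. To turn its axis slowly, a spinning body needs a torque that is nearly fixed in space. The available torques lie in a half-plane that turns with the body. The required torque is therefore unavailable for half of each revolution, and the vehicle wobbles. We compute the least possible wobble.

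The results concern the symmetric vehicle, the bandwidth-limited inputs and the slow references defined in Section II:

- The least long-run RMS errors in position, velocity and acceleration are found to leading order. They scale as jerk divided by the third, second and first power of the spin rate. The lower bounds hold for all admissible inputs, including inputs computed with full knowledge of the future.
- A static feedback law approaches each bound locally. A preliminary maneuver extends this to every initial state.
- For the parameter ranges in Lemma 3.2, the constants are explicit and are approached with one pulse per revolution. The corresponding constants with the opposite rotor switched off are also found.

### A. Related work

Mueller and D'Andrea [2], [3] found the spinning hover solutions of damaged multicopters and studied controllability of their linearizations. Our optimal motions stay near their two-rotor solution. Lippiello et al. [4] switch off the opposite rotor. Sun et al. [5] analyze two-rotor flight in body coordinates similar to ours. Their stability analysis sets the rate of change of the desired thrust direction to zero, and that term is the source of the error studied here.

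Feedback linearization is used in [6]. Al Lawati and Akhtar [7] recently obtained local exponential path following, with torques unconstrained in sign. Nan et al. [8] impose the rotor constraints through model predictive control, and observe spin-induced oscillations and larger errors on faster references. Obstructions to exact tracking are known at free fall [9] and at thrust reversal [10], neither of which occurs here. We know of no earlier controller-independent lower bound on the tracking error in the present setting.

Pulsed precession is classical for spin-stabilized spacecraft; see [11]. Asymptotic tracking bounds are reduced to a local average-cost problem, in a stochastic setting, in [12]. Our feedback uses the regulator-equation method of [13].

### B. Proposed approach

Measuring time in units of the spin leads to a linear problem on the circle with one sign constraint. We solve it by projection onto a convex cone. The main difficulty is to show that a competing input cannot profit from the nonlinear terms, because a small position error does not force the inputs to be comparably close to their nominal values. We handle this by combining interpolation inequalities with the sign constraint itself.

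Section II states the problem. Section III proves the lower bound and constructs the control law. Section IV evaluates the constants and is followed by concluding remarks.

## II. Problem Formulation

### A. Quadrotor Dynamics

We use the model of [1], with rotor 4 disabled:

$$
\begin{aligned}
m\ddot x&=-mge_3+fRe_3,\qquad \dot R=R\hat\Omega,\\
J\dot\Omega&=J\Omega\times\Omega+J_r(\omega_1-\omega_2+\omega_3)\,\Omega\times e_3-|\Omega|K_d\Omega+M .
\end{aligned}\tag{1}
$$

Here $x$ is the center of mass, $R\in SO(3)$ the attitude and $\Omega$ the body angular velocity. The vehicle is symmetric: $J=\operatorname{diag}(J_1,J_1,J_3)$ and $K_d=\operatorname{diag}(c_1,c_1,c_3)$, both positive definite. The rotor inertia is $J_r\ge0$.

A rotor with speed $\omega_i$ produces thrust $T_i=b\omega_i^2$ and drag torque $\kappa T_i$, where $b,\kappa>0$. With the horizontal body axes along the arms, of length $d$,

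$$
f=T_1+T_2+T_3,\qquad M=\big(d(T_1-T_3),\ dT_2,\ \kappa(T_1-T_2+T_3)\big).\tag{2}
$$

Rotor 2 is opposite the failed rotor.

### B. Tracking Problem

Fix $\omega_{\max},\Lambda,B>0$ and $0<a_-\le a_+<2b\omega_{\max}^2/m$. Put $k_0=1$ if $J_r=0$, and $k_0=3$ otherwise.

**Definition.** An input is *admissible* if each $\omega_i$ is $C^{k_0}$, with $0\le\omega_i\le\omega_{\max}$ and $|\omega_i^{(k)}|\le\Lambda$ for $1\le k\le k_0$. The initial rotor speeds are free.

**Definition.** A reference $x_d\in C^6([0,\infty),\mathbb R^3)$, with $a:=\ddot x_d+ge_3$, is *$\varepsilon$-slow* if

$$
a_-\le|a|\le a_+,\qquad |x_d^{(3)}|\le B\varepsilon,\qquad |x_d^{(k)}|\le B\varepsilon^{4/3}\quad(k=4,5,6).
$$

For example, if $a_-<g<a_+$, any smooth curve with bounded derivatives, evaluated at $\varepsilon^{1/3}t$, is $\varepsilon$-slow for suitable $B$ and small $\varepsilon$.

Let $q_d=a/|a|$. The *transverse jerk* $\dot a_\perp=|a|\dot q_d$ is the part of $x_d^{(3)}$ orthogonal to $a$. The *nominal spin rate*, at which drag balances the yaw torque of rotors 1 and 3 when they supply the thrust $m|a|$, is

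$$
\Omega_*=\sqrt{|a|/\ell},\qquad \ell=c_3/(\kappa m).
$$

Write $e_x=x-x_d$ and $\operatorname{rms}[y]^2=\limsup_{T\to\infty}T^{-1}\int_0^T|y|^2dt$. For a given reference and initial state, we seek

$$
E_j=\inf_{\text{admissible inputs}}\operatorname{rms}\big[e_x^{(j)}\big],\qquad j=0,1,2.
$$

The answer involves two dimensionless parameters,

$$
\lambda=\frac{J_3}{J_1}-H_0,\qquad \mu=\frac{c_1}{J_1}>0,\qquad\text{where } H_0=\frac{J_r}{J_1}\sqrt{\frac{2m\ell}{b}} .
$$

They are the nutation frequency in the inertial frame and its damping rate, in units of $\Omega_*$. If $J_r=0$, every physical body has $0<\lambda\le2$.

All constants and $O(\cdot)$, $o(\cdot)$ terms below are uniform in the reference, the input and the initial state.

## III. Tracking Limits and Control Design

### A. Error Dynamics

Let $ds=\Omega_*dt$, and let a prime denote $d/ds$. Define

$$
p=\frac{R^Te_x}{\ell},\quad v=\frac{R^T\dot e_x}{\ell\Omega_*},\quad n=R^Tq_d,\quad w=\frac{\Omega}{\Omega_*},\quad \nu=\frac{R^T\dot q_d}{\Omega_*},\quad \sigma=\frac{\dot\Omega_*}{\Omega_*^2}.
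$$

For $y\in\mathbb R^3$, write $y_h\in\mathbb C$ for its horizontal part. Put $z=w_h$, $r=w_3-1$, and

$$
F=\frac f{m|a|},\qquad u=u_1+iu_2=\frac{d(T_1-T_3+iT_2)}{J_1\Omega_*^2},\qquad H=\frac{J_r(\omega_1-\omega_2+\omega_3)}{J_1\Omega_*}.
$$

The essential constraint is $u_2\ge0$. With $\gamma=c_3/J_3$ and $\beta=2\kappa J_1/(dJ_3)$, equations (1) and (2) become

$$
\begin{aligned}
p'&=-w\times p+v, & v'&=-w\times v-\sigma v+Fe_3-n,\\
n'&=-w\times n+\nu, & r'&=\gamma\big(F-|w|(1+r)\big)-\sigma(1+r)-\beta u_2,
\end{aligned}\tag{3}
$$

$$
z'=\big[\,i(J_3/J_1-1)(1+r)-iH-\mu|w|-\sigma\,\big]z+u .\tag{4}
$$

The reference enters only through $\sigma$ and $\nu$, both $O(\varepsilon)$. Moreover,

$$
\nu\cdot n=0,\qquad \nu'=-w\times\nu+O(\varepsilon^{4/3}),\qquad \ell\Omega_*^j|\nu|=|\dot a_\perp|/\Omega_*^{3-j}.\tag{5}
$$

With $c_0=J_1/(dm\ell)$, the rotor speeds are

$$
\omega_{1,3}=\Omega_*\sqrt{\tfrac{m\ell}{2b}(F-c_0u_2\pm c_0u_1)},\qquad \omega_2=\Omega_*\sqrt{\tfrac{m\ell}{b}c_0u_2}.\tag{6}
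$$

The sum $\omega_1+\omega_3$ is even in $u_1$. Taylor's formula and boundedness of the inputs therefore give

$$
|H-H_0|\le CJ_r\big(|F-1|+u_1^2+\sqrt{u_2}\big).\tag{7}
$$

Set $D=d/ds+i$ and $(y_0,y_1,y_2)=(p_h,v_h,-n_h)$. Then

$$
|e_x^{(j)}|\ge\ell\Omega_*^j|y_j|.\tag{8}
$$

Since $(w\times p)_h=iw_3p_h-ip_3z$, and likewise for $v$ and $n$, the horizontal equations are

$$
\begin{aligned}
Dy_0&=y_1+h_1, & Dy_1&=y_2+h_2,\\
Dy_2&=-iz-\nu_h-h_3,\qquad & (D+\mu-i\lambda)z&=u+h_4,
\end{aligned}\tag{9}
$$

with the exact remainders

$$
\begin{aligned}
h_1&=-irp_h+ip_3z,\qquad h_2=-(\sigma+ir)v_h+iv_3z,\qquad h_3=-irn_h+i(n_3-1)z,\\
h_4&=\big[\,i(J_3/J_1-1)r-i(H-H_0)-\mu(|w|-1)-\sigma\,\big]z .
\end{aligned}\tag{10}
$$

Eliminating variables gives, in the sense of distributions,

$$
u=A_jy_j+(\lambda+i\mu)\nu_h+iD\nu_h+\mathcal R_j,\qquad A_j:=i(D+\mu-i\lambda)D^{3-j}.\tag{11}
$$

Here $\mathcal R_j$ is a sum of constant-coefficient differential operators applied to $h_1,\dots,h_4$.

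### B. A Periodic Problem on the Circle

Fix $j$. Let $\langle\cdot\rangle$ denote the mean over $\theta\in\mathbb R/2\pi\mathbb Z$, and let $\hat\psi_k$ denote Fourier coefficients. On functions of $\theta$ we take $D=d/d\theta+i$. Then $A_je^{ik\theta}=A_j(k)e^{ik\theta}$, where

$$
|A_j(k)|^2=(k+1)^{6-2j}\big(\mu^2+(k+1-\lambda)^2\big).
$$

Define the positive weights

$$
W_k=\tfrac12\big(|A_j(k)|^2+|A_j(-k)|^2\big).
$$

They grow at least as fast as $k^4$, and

$$
W_0=\mu^2+(1-\lambda)^2,\qquad 2W_1=4^{3-j}\big(\mu^2+(2-\lambda)^2\big).
$$

Let $\mathcal H$ be the Hilbert space of real distributions with $\|\psi\|_{\mathcal H}^2=\sum_{k\in\mathbb Z}|\hat\psi_k|^2/W_k<\infty$. Let $\mathcal P$ be the cone of nonnegative trigonometric polynomials, and put

$$
\Delta_j=\inf_{\varphi\in\mathcal P}\|\varphi-\cos\|_{\mathcal H},\qquad K_j=\sqrt{\lambda^2+\mu^2}\;\Delta_j .\tag{12}
$$

We have $\Delta_j>0$, because $|\hat\varphi_1|\le\hat\varphi_0$ on $\mathcal P$.

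**Lemma 3.1.**

*(a) For a real trigonometric polynomial $\psi$, define $Y$ by $\hat Y_k=i\,\overline{A_j(k)}\,\hat\psi_k/W_k$. Then $\hat Y_{-1}=0$, $\operatorname{Im}A_jY=\psi$ and $\langle|Y|^2\rangle=\|\psi\|_{\mathcal H}^2$.*

*(b) For each $\eta>0$ there is $\rho\in\mathcal P$ with $\langle|A_j^*\rho|^2\rangle\le1$ and $\langle\rho\cos\rangle\le-\Delta_j+\eta$. Here $A_j^*$ is the formal adjoint.*

**Proof.** For (a), the $k$th coefficient of $\operatorname{Im}A_jY$ is $(|A_j(k)|^2+|A_j(-k)|^2)\hat\psi_k/(2W_k)=\hat\psi_k$. The norm identity follows by pairing $k$ with $-k$ in Parseval's formula. Finally, $A_j(-1)=0$.

For (b), let $\varphi_*$ be the projection of $\cos$ onto the closure of $\mathcal P$. Within that closure it is characterized by

$$
(\varphi_*-\cos,\varphi)_{\mathcal H}\ge0\quad(\varphi\in\mathcal P),\qquad(\varphi_*-\cos,\varphi_*)_{\mathcal H}=0.\tag{13}
$$

Let $\rho_*$ have coefficients $\widehat{(\varphi_*-\cos)}_k/W_k$. It is continuous, since $\sum1/W_k<\infty$. The first condition, tested on translated Fejér kernels, gives $\rho_*\ge0$. The second gives $\langle\rho_*\cos\rangle=-\Delta_j^2$. Also,

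$$
\langle|A_j^*\rho_*|^2\rangle=\sum_k W_k|\hat\rho_{*,k}|^2=\Delta_j^2.
$$

Take $\rho$ to be a Fejér mean of $\rho_*/\Delta_j$ of high order. ∎

**Lemma 3.2.** *Let $0\le\lambda\le2$. If $j=2$, assume also that $\mu^2+(1-\lambda)^2\le2/3$. Then*

$$
K_j=\sqrt{\frac{\lambda^2+\mu^2}{2W_1+4/S}},\qquad S=\frac1{W_0}+2\sum_{k\ge2}\frac1{W_k}.\tag{14}
$$

*The projection $\varphi_*$ is a single Dirac mass at $\theta=0$, with mean $c_*=1/(2+SW_1)$.*

**Proof.** All Fourier coefficients of the proposed $\varphi_*$ equal $c_*$. It is the limit in $\mathcal H$ of $c_*$ times the Fejér kernels. Since $2c_*-1=-c_*SW_1$, the associated function $\rho_*$ satisfies

$$
\frac{\rho_*(\theta)}{c_*}=\frac{1-\cos\theta}{W_0}+2\sum_{k\ge2}\frac{\cos k\theta-\cos\theta}{W_k}.
$$

Thus $\rho_*(0)=0$, which is the second condition in (13). Because $1-\cos k\theta\le k^2(1-\cos\theta)$, the first condition holds provided that

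$$
2\sum_{k\ge2}\frac{k^2-1}{W_k}\le\frac1{W_0}.\tag{15}
$$

For $k\ge2$ we have $|k+1-\lambda|\ge1\ge|1-\lambda|$, so $W_k\ge\frac12(k+1)^{6-2j}W_0$. For $j\le1$, inequality (15) then follows from

$$
4\sum_{k\ge2}\frac{k-1}{(k+1)^3}=0.963\ldots<1.
$$

For $j=2$, expansion gives

$$
W_k=(k^2+1-\lambda)^2+(2-\lambda)^2k^2+\mu^2(k^2+1)\ge(k^2-1)^2.
$$

The left side of (15) is then at most $3/2\le1/W_0$.

Finally, $\Delta_j^2=c_*^2S+2(\tfrac12-c_*)^2/W_1=1/(2W_1+4/S)$. ∎

### C. Lower Bound for All Admissible Inputs

Along (1), $\frac{d}{dt}(\Omega^TJ\Omega)\le C|\Omega|-|\Omega|^3/C$. Hence $|\Omega|$ is eventually below a fixed constant. A *window* is an $s$-interval of length $L=\log^3(1/\varepsilon)$ after that time.

We write $Q\prec\delta$ for $Q\le CL^C\delta$. We use the standard interpolation inequalities [14] in the following form. On an interval of length between $1$ and $L$, if $\|y\|_2\prec\delta\le1$, then

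$$
|y^{(l)}|\le C\ \Rightarrow\ \|y^{(k)}\|_2\prec\delta^{1-k/l}\quad(k<l),\qquad\quad |y'|\le C\ \Rightarrow\ \|y\|_\infty\prec\delta^{2/3}.\tag{16}
$$

On the real line, Hölder's inequality for the Fourier transform gives, for $0\le k<l$,

$$
\|y\|_{H^k}\le\|y\|_{H^{-3}}^{(l-k)/(l+3)}\,\|y\|_{H^l}^{(k+3)/(l+3)}.\tag{17}
$$

A *cutoff* for an interval is a smooth function $0\le\chi\le1$ supported inside it, with uniformly bounded derivatives, that equals $1$ except within distance $1$ of the ends.

**Lemma 3.3.** *Suppose the input is admissible, the reference is $\varepsilon$-slow, and $\|p\|_2\prec\varepsilon$ on a window. For small $\varepsilon$, there is a subinterval of length $L-O(L^{2/3})$ on which*

$$
G:=\sum_{i=1}^4\|h_i\|_1\prec\varepsilon^{16/15},\qquad\|w-e_3\|_2\prec\varepsilon^{2/5},\qquad\|n-e_3\|_\infty\prec\varepsilon^{2/9}.
$$

**Proof.** The bounds on $\Omega$, $\omega_i$ and $\dot\omega_i$ imply that $e_x^{(3)}$, $w''$ and $n''$ are bounded. Applying (16) in the variable $t$ gives

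$$
\|v\|_2\prec\varepsilon^{2/3},\qquad\|v\|_\infty\le1,\qquad\|Fe_3-n\|_2\prec\varepsilon^{1/3},\qquad\|Fe_3-n\|_\infty\prec\varepsilon^{2/9}.
$$

Since $F\ge0$ and $|n|=1$, we have $|F-1|\le|Fe_3-n|$ and $|n-e_3|\le2|Fe_3-n|$. This proves the last assertion and gives $n_3\ge1/2$.

By (16), $\|n'\|_2\prec\varepsilon^{1/6}$. The identity $in_3z=n_h'+iw_3n_h-\nu_h$ then gives $\|z\|_2\prec\varepsilon^{1/6}$. Each $|h_i|$ is at most $C(|p|+|v|+|n_h|+|z|)$, so $G\prec\varepsilon^{1/6}$.

We now improve this estimate. Suppose that $G\prec\delta$ on the current interval, where $\varepsilon\le\delta\le\varepsilon^{1/6}$. We claim that $G\prec\delta^{16/15}$ after removing length $O(L^{2/3})$ from its ends. The interval is shortened as needed in each of the following steps.

*Step 1: tilt and tilt rate.* By (9),

$$
y_2=D^2y_0-Dh_1-h_2,\qquad z=i\big(D^3y_0-D^2h_1-Dh_2+h_3+\nu_h\big).
$$

Since $L^1\subset H^{-1}$, both $\chi y_2$ and $\chi z$ have $H^{-3}$ norm $\prec\delta$. Their $H^2$ norms are $\prec1$. Hence (17) and (16) give

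$$
\|n_h\|_2+\|z\|_2\prec\delta^{2/5},\qquad\|z\|_\infty\prec\delta^{4/15}.
$$

*Step 2: the opposite rotor.* Test the imaginary part of (11), with $j=0$, against a cutoff. This gives $\int\chi u_2\prec\delta$. Since $u_2\ge0$, it follows that $\|u_2\|_1\prec\delta$.

*Step 3: the spin.* Put $\tilde r=r-\gamma v_3$. The terms containing $F$ in (3) cancel in $\tilde r'$. We also have

$$
(|w|-|w_3|)|w_3|\le|z|^2,\qquad 1-n_3\le|n_h|^2,\qquad \tfrac12\le\frac{|w_3|w_3-1}{w_3-1}\le C.
$$

Therefore

$$
\tilde r'=-\tilde\gamma(s)\tilde r+O\big(\varepsilon+|v|+|z|^2+|n_h|^2+u_2\big),\qquad\tilde\gamma\ge\gamma/2.
$$

The forcing has $L^1$ norm $\prec\delta^{2/3}$. The initial value of $\tilde r$ is bounded, and its contribution is below $\varepsilon$ after a length $L^{2/3}$. On the rest of the interval, $\|\tilde r\|_\infty\prec\delta^{2/3}$, and so $\|r\|_2\prec\delta^{2/3}$.

*Step 4: the rigid-body remainders.* By (10),

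$$
\begin{aligned}
\sum_i|h_i|\le{}&C(\varepsilon+|r|+|p|+|v|)(|p|+|v|+|n_h|+|z|)\\
&+C(|n_h|^2+|z|^2)|z|+|H-H_0||z|.
\end{aligned}
$$

The first two terms have integrals $\prec\delta^{2/3+2/5}$ and $\prec\delta^{4/5+4/15}$. Both exponents equal $16/15$. This proves the claim when $J_r=0$.

*Step 5: the rotor momentum.* Let $J_r>0$. By Step 3 and (16), $|r|\le1/2$, so the solution stays where the drag is smooth. The bounds on three derivatives of $\omega_i$ then bound $z^{(4)}$ and $e_x^{(5)}$. Now (16) and (17) give

$$
\|F-1\|_2\prec\delta^{3/5},\qquad\|z\|_2\prec\delta^{4/7},\qquad\|z'\|_2\prec\delta^{3/7}.
$$

By (4), $\|u_1\|_2\prec\delta^{3/7}$. Using (7) and Step 2,

$$
\int|H-H_0||z|\prec\delta^{3/5+4/7}+\delta^{6/7+4/15}+\delta^{1/2+4/7}.
$$

Each exponent exceeds $16/15$, which proves the claim.

Start from $\delta=\varepsilon^{1/6}$ and repeatedly replace $\delta$ by $\max(\delta^{16/15},\varepsilon)$. After 28 rounds, $\delta=\varepsilon$. One further round proves the lemma. ∎

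**Theorem 3.4.** *For every $\eta>0$ there is $\varepsilon_0>0$ with the following property. If $\varepsilon<\varepsilon_0$, the reference is $\varepsilon$-slow and the input is admissible, then on every window $I$,*

$$
\int_I|e_x^{(j)}|^2\,dt\ \ge\ \int_I\Big(K_j^2\frac{|\dot a_\perp|^2}{\Omega_*^{6-2j}}-\eta\varepsilon^2\Big)dt .\tag{18}
$$

**Proof.** The right side is $O(L\varepsilon^2)$, so we may assume that the left side is at most $L^2\varepsilon^2$.

For $j\ge1$, add to $x_d$ a polynomial of degree less than $j$, chosen so that the derivatives of $e_x$ of order less than $j$ vanish at the start of $I$. This changes neither $a$ nor $e_x^{(j)}$. For every $j$ we now have $\|p\|_2\prec\varepsilon$, so Lemma 3.3 applies. Call its subinterval $I'$.

By (5), $D\nu_h=O(\varepsilon|w-e_3|+\varepsilon^{4/3})$, so $\|D\nu_h\|_1\prec\varepsilon^{4/3}$ on $I'$. Hence there are constants $N\ge0$ and $s_0$ with

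$$
\big\|(\lambda+i\mu)\nu_h-iNe^{-i(s-s_0)}\big\|_{L^\infty(I')}\prec\varepsilon^{4/3}.
$$

Also $|\nu_3|\le C\varepsilon|n_h|$, and $|\nu|$ varies by $O(L\varepsilon^{4/3})$ on $I$. Thus $N=|\lambda+i\mu||\nu|+o(\varepsilon)$ throughout $I$.

Assume $\eta<\Delta_j$, take $\rho$ from Lemma 3.1(b), and let $\chi$ be a cutoff for $I'$. Test the imaginary part of (11) against the nonnegative function $\phi(s)=\chi(s)\rho(s-s_0)$. Integration by parts bounds the contribution of $\mathcal R_j$ by $CG=o(\varepsilon)$. Consequently,

$$
0\le\int\phi\,u_2\,ds\le\|y_j\|_2\|A_j^*\phi\|_2-N(\Delta_j-\eta)L+o(\varepsilon L).
$$

Since $\|A_j^*\phi\|_2^2\le L+O(1)$, we obtain

$$
\frac1L\int_I|y_j|^2ds\ge(\Delta_j-\eta)^2N^2-o(\varepsilon^2).\tag{19}
$$

The rate $\Omega_*$ varies by $O(\varepsilon L)$ on $I$. Equations (5), (8) and (19) therefore give (18) with $C\eta$ in place of $\eta$, where $C$ does not depend on $\eta$. This suffices, because $\eta$ is arbitrary. ∎

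### D. A Control Law That Approaches the Bound

Put $\xi=(y_0,y_1,y_2,z)\in\mathbb C^4$. Without its remainders, (9) has the form

$$
\xi'=\mathcal A\xi+\mathcal Bu+\mathcal E\nu_h.\tag{20}
$$

The matrix $\mathcal A$ is upper bidiagonal, with diagonal $(-i,-i,-i,\,i(\lambda-1)-\mu)$ and nonzero superdiagonal. The vector $\mathcal B$ is the last basis vector, so $(\mathcal A,\mathcal B)$ is controllable.

With the real input $u_1$ alone, the complexified system is $(\mathcal A\oplus\bar{\mathcal A},(\mathcal B,\bar{\mathcal B}))$. Its two blocks share no eigenvalue in the closed right half-plane, so it is stabilizable by the Hautus test. Choose a real-linear map $\mathcal K:\mathbb C^4\to\mathbb R$ that makes $\mathcal A+\mathcal B\mathcal K$ Hurwitz.

Fix $0<\eta<1$ and a strictly positive $\varphi\in\mathcal P$ with $\|\varphi-\cos\|_{\mathcal H}\le\Delta_j+\eta$. Let $0\le\vartheta\le1$ be smooth, equal to $0$ on $[0,\eta/2]$ and to $1$ on $[\eta,\infty)$.

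For $\zeta\in\mathbb C$, write $(\lambda+i\mu)\zeta=iNe^{-i\theta}$ with $N\ge0$. Let $Y$ be given by Lemma 3.1(a) for $\psi=\vartheta(|\zeta|)^2\varphi-\cos$, and define

$$
\begin{aligned}
\Pi(\zeta)&=\big(ND^{-j}Y,\ ND^{1-j}Y,\ ND^{2-j}Y,\ iND^{3-j}Y+i\zeta\big),\\
\Gamma(\zeta)&=NA_jY+(\lambda+i\mu)\zeta,
\end{aligned}
$$

with all functions evaluated at $\theta$. Negative powers of $D$ are defined termwise, since $\hat Y_{-1}=0$. These maps have three properties:

1. They are smooth. Near $\zeta=0$, $Y$ is a multiple of $e^{i\theta}$, so both maps are real-linear there.
2. If $\zeta'=-i\zeta$, then $(\xi,u,\nu_h)=(\Pi(\zeta),\Gamma(\zeta),\zeta)$ solves (20). This follows by substitution, since $N'=0$ and $\theta'=1$.
3. $\operatorname{Im}\Gamma=\vartheta^2N\varphi(\theta)$ is nonnegative and has a smooth square root.

The control law is

$$
\zeta=\nu_h/\varepsilon,\qquad u=\varepsilon\Gamma(\zeta)+\mathcal K\big(\xi-\varepsilon\Pi(\zeta)\big),\qquad F=1-p_3-v_3 .\tag{21}
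$$

The stabilizing terms act only on rotors 1 and 3, so they cannot violate $u_2\ge0$. Define

$$
X=(\xi-\varepsilon\Pi(\zeta),\,p_3,\,v_3),\qquad Z=|X|+|r|+\varepsilon.
$$

**Lemma 3.5.** *There are $Z_0,\varepsilon_0>0$ such that the following holds for every $\varepsilon$-slow reference with $\varepsilon<\varepsilon_0$. If initially $n_3>0$ and $Z\le Z_0$, then (21) generates an admissible input, and*

$$
\operatorname{rms}\big[e_x^{(j)}\big]^2\le K_j^2\operatorname{rms}\big[\dot a_\perp/\Omega_*^{3-j}\big]^2+C_1\eta\varepsilon^2,
$$

*where $C_1$ does not depend on $\eta$.*

**Proof.** Constants other than $C_1$ and $C_2$ may depend on $\eta$. By (5), $\zeta$ is bounded and

$$
\zeta'=-i\zeta+O(|w-e_3|+\varepsilon^{1/3}).
$$

While $Z$ is small, equations (3), (7), (9), (10) and property 2 give

$$
X'=\mathcal A_cX+O(Z^2+\varepsilon^{1/3}Z),\qquad r'=-2\gamma r+O(|X|+\varepsilon+Z^2).\tag{22}
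$$

Here $\mathcal A_c$ is the direct sum of $\mathcal A+\mathcal B\mathcal K$ and the matrix of $p_3'=v_3,\ v_3'=-p_3-v_3$. It is Hurwitz.

Add $r^2$ to a large multiple of a quadratic Lyapunov function for $\mathcal A_c$. For small $Z$, the sum $V$ satisfies $V'\le-V/C+C\varepsilon^2$. Hence, for small $Z_0$, we have $Z\le CZ_0$ for all time and $\limsup Z\le C\varepsilon$. The first equation of (22) then yields $\limsup|X|\le C\varepsilon^{4/3}$.

Next we check admissibility. The derivative of $(\xi,p_3,v_3,r)$ is a smooth function of that vector and of $\nu/\varepsilon$, $\sigma/\varepsilon$ and $\sqrt\varepsilon$. This function vanishes when the vector and $\varepsilon$ both vanish. Differentiating and using the bounds on $x_d$, we find that the first three derivatives of the vector are $O(Z+\sqrt\varepsilon)$, and that those of $\zeta$ are bounded.

By (6) and property 3, the first three derivatives of each $\omega_i$ are therefore $O(Z+\sqrt\varepsilon)$. Also $\omega_2=O(\sqrt\varepsilon)$, while $\omega_1$ and $\omega_3$ are within $O(Z)$ of $\sqrt{m|a|/(2b)}$. The input is thus admissible for small $Z_0$ and $\varepsilon_0$.

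For large times, the bound on $X$ gives

$$
|e_x^{(j)}|=\varepsilon\ell\Omega_*^jN|Y(\theta)|+O(\varepsilon^{4/3}).
$$

Over each $s$-interval of length $2\pi$, $\zeta$ then stays within $O(\varepsilon^{1/3})$ of a uniform circular motion, and $\Omega_*$ changes by $O(\varepsilon)$. By Lemma 3.1(a), the mean of $N^2|Y|^2$ over that circle is

$$
N^2\|\vartheta^2\varphi-\cos\|_{\mathcal H}^2\le K_j^2|\zeta|^2+C_2\eta .
$$

Indeed, the norm is at most $\Delta_j+\eta$ when $|\zeta|\ge\eta$, and is bounded independently of $\eta$ otherwise. Sum over these intervals, using $\varepsilon|\zeta|\le|\nu|$ and (5). ∎

**Theorem 3.6.** *Consider the symmetric vehicle (1), (2) with admissible inputs. For $j=0,1,2$, as $\varepsilon\to0$,*

$$
\boxed{\,E_j=K_j\,\operatorname{rms}\!\left[\frac{\dot a_\perp}{\Omega_*^{\,3-j}}\right]+o(\varepsilon)\,}\tag{23}
$$

*uniformly over all $\varepsilon$-slow references and all initial states. The constant $K_j>0$ is given by (12), and by (14) under the hypotheses of Lemma 3.2.*

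*If the inputs are further restricted by $\omega_2\equiv0$, then (23) holds with $K_j$ replaced by*

$$
K_j^{\rm off}=2^{\,j-3}\sqrt{\frac{\lambda^2+\mu^2}{(2-\lambda)^2+\mu^2}} .\tag{24}
$$

**Proof.** Summing (18) over consecutive windows gives the lower bound. For the upper bound, we bring an arbitrary initial state within the scope of Lemma 3.5 in two stages.

*Spin-up.* Set $T_2=0$ and $T_1=T_3=ma_-/2$. Then

$$
\tfrac d{dt}|\Omega_h|^2=-2\mu|\Omega||\Omega_h|^2,\qquad J_3\dot\Omega_3=\kappa ma_--c_3|\Omega|\Omega_3 .
$$

Thus $\Omega_3$ eventually stays above a positive constant, $\Omega_h\to0$ exponentially, and $\Omega_3\to\sqrt{a_-/\ell}$. The axis $Re_3$ converges exponentially to some $q_\infty$.

It follows that $x-x_\infty\to0$ and $\dot x-\dot x_\infty\to0$ for a polynomial $x_\infty$ with $\ddot x_\infty+ge_3=a_-q_\infty$. Relative to this reference, $\nu=0$, $n\to e_3$ and $(X,r)\to0$.

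At a late time, turn on the terms $u$ and $F-1$ of (21) with a smooth ramp of unit length. By Gronwall's inequality, $(X,r)$ and the derivatives of the rotor speeds stay as small as we wish during the ramp.

*Merging the references.* Let $\chi_0$ be a fixed smooth step from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$. Take $P$ large and later than the ramp. Define $a_r$ as follows:

- On $[0,P]$, put $a_r=a_-q_\infty$.
- On $[P,2P]$, move $a_r$ to $a(0)$ along a fixed smooth path in $\{a_-\le|\cdot|\le a_+\}$, constant near its ends and rescaled to this interval.
- For $t\ge2P$, put $a_r(t)=a\big(t\chi_0(t/(2P))\big)$.

Integrate $\ddot x_r=a_r-ge_3$, starting from $x_\infty$. For $t\ge4P$, the difference $x_r-x_d$ is affine. Multiply that difference by $1-\chi_0(t/P')$, where $P'\ge4P$. This changes the derivatives of orders 2 through 6 by amounts that tend uniformly to zero as $P'\to\infty$.

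The time change $t\chi_0(t/(2P))$ has a first derivative bounded independently of $P$, and its higher derivatives tend uniformly to zero as $P\to\infty$. For large $P$, and then large $P'$, the reference $x_r$ is therefore $\varepsilon$-slow with fixed enlarged constants $(a_-/2,\tilde a_+,CB)$, where $a_+<\tilde a_+<2b\omega_{\max}^2/m$.

Apply Lemma 3.5, for this enlarged class, to $x_r$ from the end of the ramp. Since $x_r=x_d$ for large $t$ and $\eta$ is arbitrary, (23) follows.

*The case $\omega_2\equiv0$.* The test function in Theorem 3.4 need not be nonnegative, so take $\rho=-\sqrt{2/W_1}\cos$. In the control law take $\varphi=0$. Both proofs then apply with $\Delta_j$ replaced by $\|\cos\|_{\mathcal H}=(2W_1)^{-1/2}$, which gives (24). ∎

**Remark 1.** Under the hypotheses of Lemma 3.2, one may take $\varphi$ to be $c_*$ times a narrow Fejér kernel, plus a small constant. Rotor 2 then fires once per revolution, when its torque axis is aligned with the precession torque $(\lambda+i\mu)\nu_h$. The limiting impulse per revolution is

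$$
\int T_2\,dt=\frac{2\pi c_*J_1\sqrt{\lambda^2+\mu^2}}{d}\,|\dot q_d|.
$$

This is $O(\varepsilon)$. A pulse of any fixed width therefore fits within the actuator limits for small $\varepsilon$, which explains why those limits do not appear in $K_j$.

**Remark 2.** The reduced attitude error function of [1], evaluated at our $q_d$, satisfies $\Psi\ge\frac14|Re_3\times q_d|^2=\frac14|y_2|^2$. Consider any window on which the RMS position error is $O(\varepsilon)$. The derivation of (19) applies there with $j=2$, so the mean of $\Psi$ is at least

$$
\frac{K_2^2\,|\dot q_d|^2}{4\Omega_*^2}-o(\varepsilon^2).
$$

On slow references, a persistent attitude error of the kind reported in [1] thus accompanies every admissible input that tracks position this closely.

## IV. Numerical Evaluation

For $j=0$ and $0\le\lambda\le2$, the estimate $W_k\ge\frac12(k+1)^6W_0$ for $k\ge2$ gives $1\le SW_0\le1.007$. Hence, with relative error below $0.4\%$,

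$$
K_0\approx\frac12\sqrt{\frac{\lambda^2+\mu^2}{16(2-\lambda)^2+(1-\lambda)^2+17\mu^2}} .
$$

The table evaluates (14) and (24) in the limit $\mu\to0$. The value $\lambda=1.63$ is the nominal inertia ratio in [1]. The blank entry lies outside the range of Lemma 3.2.

| $\lambda$ | $K_0$ | $K_0^{\rm off}$ | $K_1$ | $K_1^{\rm off}$ | $K_2$ | $K_2^{\rm off}$ |
|---|---|---|---|---|---|---|
| 1.30 | 0.23 | 0.23 | 0.45 | 0.46 | 0.85 | 0.93 |
| 1.63 | 0.51 | 0.55 | 0.84 | 1.10 | 1.15 | 2.20 |
| 1.80 | 0.80 | 1.13 | 1.02 | 2.25 | 1.17 | 4.50 |
| 2.00 | 1.00 | $\infty$ | 1.02 | $\infty$ | | $\infty$ |

With rotor 2 off, steady precession comes with a torque at twice the spin frequency. For a flat airframe without rotor inertia, $\lambda=2$ and this torque resonates with nutation. Pulsing rotor 2 removes the divergence.

For a sense of scale, take $\lambda=1.63$, $\Omega_*=20$ rad/s and a transverse jerk of $10$ m/s³. The leading terms in (23) are then $0.6$ mm in position and $0.57$ m/s² in acceleration. At $|a|=g$, the latter corresponds to a wobble of about $3^\circ$. The limit matters much more for pointing than for position.

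**Practical considerations.** The theorem is asymptotic, and we have not computed how small $\varepsilon$ must be. It does not predict the errors of the fast maneuver simulated in [1]. The preliminary maneuver in its proof can make very large excursions and is not intended as a recovery procedure.

The assumptions on the vehicle also matter. An offset center of mass adds a steady torque that can move rotor 2 away from its bound, and that case is not covered. As in [1], translational aerodynamics and the reaction torque from rotor acceleration are omitted. The derivative bounds on the rotor speeds are used in Lemma 3.3, and no lower bound is claimed without them.

## V. Concluding Remarks

For a symmetric fixed-pitch quadrotor with one failed rotor and bandwidth-limited inputs, we determined the least long-run tracking error on slow references to leading order. The error is set by the transverse jerk, the spin rate, and the frequency and damping of nutation. At fixed jerk and nutation parameters, doubling the spin rate divides the leading position error by eight and the leading acceleration error by two. In the explicit parameter range, the optimum is approached by stabilizing with two opposing rotors and pulsing the third once per revolution.
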